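\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rd}{read}
\DeclareMathOperator{\Reg}{Reg}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Non-Stochastic Multi-Armed Bandits With Few Random Bits:\\
Optimal Rate, Quadratically Better Than Derandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much randomness is needed to play the non-stochastic $K$-armed bandit. If a strategy's only randomness is a seed drawn once from $M$ equally likely values, then in long games the minimax regret per round is $1/M$, up to a factor polynomial in $K$ and $\log M$. The standard derandomization by sampling gives $1/\sqrt M$, which we show is the true rate for the positive part of the regret. Thus for fixed $K$, average regret $\epsilon$ costs $(1+o(1))\log_2(1/\epsilon)$ random bits, just as with full information. Our strategy treats the seeds as $M$ agents who cannot communicate. Each agent encodes its observations in the timing of its exploration, so that an adversary who biases the estimates of many agents must also broadcast the data that removes the bias. The same rate holds for multi-player bandits with collision information.
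\end{abstract}

\section{Introduction}
In the adversarial multi-armed bandit problem \citep{ACFS02}, an oblivious adversary fixes losses $\ell_1,\dots,\ell_T:[K]\to[0,1]$. In round $t$ the player picks an action $A_t\in[K]$ and sees only $\ell_t(A_t)$. Her regret is
\[
\Reg_T=\sum_{t=1}^T\ell_t(A_t)-\min_{a\in[K]}\sum_{t=1}^T\ell_t(a)\,.
\]
With unlimited randomness the minimax value of $\E\Reg_T$ is $\Theta(\sqrt{KT})$ for $T\ge K$ \citep{AB09}. With no randomness it is $\Theta(T)$.

This paper concerns the range in between, where the player draws one of $M$ seeds at the start and is deterministic afterwards. The question comes from multi-player bandits, in which random bits have to be paid for. \citet{BLPS20} observed that $O(\log T)$ bits can replace all the shared randomness of their two-player strategy, which is few enough to be sent through collisions. \citet{Gan26} uses the same step to obtain $\sqrt T$-type regret without collision information. Both rely on the sampling argument of \citet{New91}, known in game theory from \citet{Alt94} and \citet{LY94}: draw $M$ random strings and take a union bound over loss sequences. For a single player this gives regret per round of order $1/\sqrt M$ in long games, and we know of no better bound in the literature. With full information the rate is $K/M$, because every seed can compute the exponential weights distribution and round it to multiples of $1/M$. This is impossible with bandit feedback, where different seeds see different data.

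Algorithms whose randomness does not grow with the horizon were called \emph{barely random} by \citet{RWS94}. The closest work in that line is \citet{CM24}, on metrical task systems. They also view the seeds as a team, but one whose members all see the whole input. Repeated games with limited randomness are studied by \citet{KU07} and \citet{HNU15}.

We prove that the rate with bandit feedback is $1/M$, up to a factor polynomial in $K$ and $\log M$. Put differently, $M$ deterministic agents who never interact can keep their \emph{total} regret per round polylogarithmic in $M$, against an adversary who predicts each of their moves. We also prove that the rate for $\E(\Reg_T)_+$ is $1/\sqrt M$. Hence our bound is out of reach for any derandomization that preserves the law of the regret of a standard algorithm. The horizon we need is quasi-polynomial in $M$, and polynomial for any fixed exponent below $1$. We do not optimize the dependence on $K$, and the strategy is not computationally efficient. We treat one player first, and several players in Section~\ref{sec:many}.

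\section{Model and main results}
Throughout, $K,M\ge2$, and $x_+=\max(x,0)$, $x_-=(-x)_+$.

\subsection{Seeds as a source of randomness}
An \emph{$M$-seed strategy} is a list of $M$ deterministic bandit strategies, called \emph{agents}, one of which is chosen uniformly at random. Using $b$ fair bits is the case $M=2^b$. The adversary knows the list but not the choice. We write $A_{i,t}$ for the action of agent $i$ in round $t$. It depends only on the losses which that agent has seen. Define
\[
R(K,T,M)=\inf\sup_{\ell}\E\Reg_T\,,\qquad R^+(K,T,M)=\inf\sup_{\ell}\E(\Reg_T)_+\,,
\]
where the infima are over $M$-seed strategies. The following bound holds even with full information.

\begin{proposition}\label{prop:lower}
$R(K,T,M)\ge\frac T6\min(1,K/M)$.
\end{proposition}
\begin{proof}
Let $k=\min(\lfloor K/2\rfloor,M)$. Choose $w\in\mathbb R_+^K$ with sum $M$ and with $2k$ coordinates in $\mathbb Z+\frac12$. Let $N_t(a)$ be the number of agents playing $a$ in round $t$, and set $\ell_t(a)=\one\{N_t(a)>w(a)\}$. The agents are deterministic, so this sequence can be fixed in advance. In every round $(N_t-w)\cdot\ell_t=\frac12\|N_t-w\|_1\ge k/2$. The expected regret against the mixed action $w/M$ is therefore at least $kT/(2M)$.
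\end{proof}

\subsection{Expected regret}
Our main result matches this dependence on $M$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $K,M,T$ and every integer $d\ge1$,
\[
R(K,T,M)\le(K\log M)^C\,M^{18/d}\,\frac TM+M^{63d}\,.
\]
The strategy does not depend on $T$. In particular, for $T\ge M^{64\lceil\log_2M\rceil}$,
\[
\frac T6\min\Big(1,\frac KM\Big)\le R(K,T,M)\le(K\log M)^{O(1)}\,\frac TM\,.
\]
\end{theorem}

So $\log_2(1/\epsilon)+O(\log K+\log\log(1/\epsilon))$ bits, drawn once, keep the long-run average regret below $\epsilon$, and $\log_2(K/\epsilon)-O(1)$ bits are necessary for small $\epsilon$. The proof is in Section~\ref{sec:main}. In outline, the strategy is as follows.
\begin{enumerate}
\item An agent compares two actions by staying on one and probing the other. Its set of probing times is a codeword, which encodes a summary of what it has seen.
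\item Each agent correlates its observed losses with all the codewords. It decodes those that stand out, and uses their content to correct its own comparison.
\item The corrected comparisons drive exponential weights. Teams of such agents are then stacked on different time scales.
\end{enumerate}
The design is dictated by four obstacles.
\begin{enumerate}
\item By moving the losses of both actions together, the adversary can bias the comparisons of all the agents by about $1/\sqrt M$ at once. To bias an agent, however, it must correlate the losses with that agent's codeword, and so transmit the codeword to the others. The adversary thereby takes the role that collisions have in \citet{BP19} and \citet{BLPS20}.
\item The adversary can also transmit codewords that nobody is using. A listener can check what a message says about other agents, but not what it says about the listener. We weight the messages in nearly the same way for all listeners, so that a lie harms only a few.
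\item A message must describe earlier codewords, each of which is as long as a message. We avoid an exponential growth in length by hashing.
\item Probing times that depend on private data cannot be balanced across the team. The adversary can exploit the imbalance only by varying the best action over time. A smaller and faster team then has negative regret, which covers the loss.
\end{enumerate}

\subsection{Positive part of the regret}
The last step uses cancellation between seeds, and this cannot be avoided.

\begin{theorem}\label{thm:plus}
For all $K,M,T$,
\[
\frac{T}{16\sqrt M}\le R^+(K,T,M)\le O\bigg(\sqrt{KT\log K}+KT\sqrt{\frac{\log K\log M}{M}}\bigg)\,.
\]
\end{theorem}

The upper bound is the sampling argument, and we claim no novelty for it. The lower bound shows that this argument is essentially optimal for what it preserves. Both are proved in Section~\ref{sec:plus}.

\subsection{Open problems}
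\begin{enumerate}
\item How many bits does expected regret $O(\sqrt T)$ require, for fixed $K$? The answer lies between $(\frac12-o(1))\log_2T$ and $(1+o(1))\log_2T$. Theorem~\ref{thm:plus} shows that the upper value is correct for the positive part.
\item Is the long-run rate $K/M$ up to logarithmic factors?
\item Can it be attained in time polynomial in $K$ and $M$ per round?
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Call $\Delta_t(a)=\ell_t(a)-\min_b\ell_t(b)$ the \emph{gap} of $a$ in round $t$. We first build a team that is allowed an extra error proportional to the gaps of the comparator.

\begin{theorem}\label{thm:team}
There is an absolute constant $C_0\ge1$ such that for all $n\ge1$ and $Q\ge(K\log2n)^{C_0}$, there are $n$ deterministic agents with the following property. For $T=n^{63}$, every loss sequence and every $a^*\in[K]$,
\[
\sum_{i=1}^n\sum_{t=1}^T\big(\ell_t(A_{i,t})-\ell_t(a^*)\big)\le\frac n{\sqrt Q}\sum_{t=1}^T\Delta_t(a^*)+Q^9\,T\,.
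\]
\end{theorem}

Sections~\ref{sec:notation} to~\ref{sec:weights} prove Theorem~\ref{thm:team}. Section~\ref{sec:stack} removes the term containing $\Delta_t(a^*)$.

\subsection{Notation}\label{sec:notation}
Theorem~\ref{thm:team} is trivial if $n\le Q^9$. We assume $n>Q^9$, so that $n$ is large. We write $X\lesssim Y$, or $X\le\tO(Y)$, for $X\le(K\log n)^{O(1)}Y$. The hidden exponents do not depend on $C_0$, which is chosen last. Set
\[
\kappa=Q^{-3},\qquad \Lambda=\lceil40\log^2n\rceil,\qquad L=n^{30}.
\]
The game consists of $n^2$ \emph{epochs}, an epoch of $L$ \emph{windows}, a window of $n$ \emph{phases}, and a phase of $L$ rounds. For $\phi,\phi'\in\mathbb R^L$ we put $\ip{\phi}{\phi'}=\frac1L\sum_l\phi(l)\phi'(l)$ and $\|\phi\|=\frac1L\sum_l|\phi(l)|$. Norms with a subscript are not normalized.

\subsection{Tables}
In place of random draws the agents use fixed tables, which the adversary knows.

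\begin{lemma}\label{lem:table}
Consider at most $\exp(n^{14})$ families of random variables on one probability space. Suppose that each family consists of at most $n^5$ independent centered variables with values in $[-1,1]$. Then there are $L$ outcomes such that, identifying a variable with its vector of $L$ values, every family $\mathcal F$ and every $\phi\in[-1,1]^L$ satisfy
\[
\sum_{X\in\mathcal F}|\ip{\phi}{X}|\le20\log n\,\big(1+\sqrt{v}\big)\big(\|\phi\|+n^{-2}\big),\qquad v=\sum_{X\in\mathcal F}\operatorname{Var}X .
\]
\end{lemma}
\begin{proof}
Let $Z$ be a sum of the members of $\mathcal F$ with arbitrary fixed signs, and let $z=20\log n\,(1+\sqrt v)$. Bernstein's inequality gives $\mathbb P(|Z|>z)\le2n^{-15}$, so $\E(|Z|-z)_+\le n^{-2}/2$. Draw $L$ independent outcomes. By Hoeffding's inequality the empirical mean of $(|Z|-z)_+$ exceeds $n^{-2}$ with probability at most $\exp(-n^{16}/2)$. By a union bound we can fix outcomes for which this happens for no family and no choice of signs. Then $\ip{\phi}{Z}\le z\|\phi\|+n^{-2}$ for every $\phi\in[-1,1]^L$. Take the signs to be those of the numbers $\ip{\phi}{X}$.
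\end{proof}

\subsection{Names and probing}\label{sec:names}
Agent $j$ owns a set $U_j$ of \emph{names}, which is a copy of $\{1,\dots,2^{n^8}\}$. Let $U$ be the disjoint union of these sets. Fix a rate $p\le1/8$, take independent Bernoulli($p$) variables $(\chi_u)_{u\in U}$, and put $\xi_u=\chi_u-p$. Apply Lemma~\ref{lem:table} to all families of the following two kinds:
\begin{enumerate}
\item[(i)] $\{\xi_u\}$, where $u$ ranges over at most $n^5$ names;
\item[(ii)] $\{\chi_{u_j}\xi_{u_j'}\}_{j\in S}$, where $S\subseteq[n]$ and $u_j\ne u_j'$ belong to $U_j$.
\end{enumerate}
There are $\exp(O(n^{13}))$ such families, and every variance is at most $p$. From now on $\chi_u\in\{0,1\}^L$ is a fixed vector, the \emph{codeword} of $u$.

For $\phi\in[-1,1]^L$ define $\psi(\phi)\in\mathbb R^n$ by $\psi(\phi)_j=\max_{u\in U_j}|\ip{\phi}{\xi_u}|$. By (i), for $k\le n^5$ the $k$-th largest of the numbers $|\ip{\phi}{\xi_u}|$ is at most $40\log n\,(\|\phi\|+n^{-2})/\sqrt k$. Hence
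\begin{equation}\label{eq:sparse}
\#\{u:|\ip{\phi}{\xi_u}|\ge n^{-2}\}<n^5,\qquad \|\psi(\phi)\|_2\le\Lambda(\|\phi\|+n^{-2}).
\end{equation}

\paragraph{Sketches.}
We compress sparse vectors by hashing modulo a prime \citep{FKS84}. The receiver will have only approximate side information, as in \citet{HS14}. A \emph{sketch} $\sm$ consists of one of the first $n^{18}$ primes, together with a value in $n^{-2}\mathbb Z\cap[-1,1]$ for each residue class modulo that prime. At most $n^5$ of the values may be nonzero. Let $\mathcal C(\sm)$ be the set of vectors indexed by $\{1,\dots,2^{n^8}\}$ which, in each class, have at most one nonzero entry and sum to the value of the class. This set is nonempty.

Suppose that $v$ has entries in $[-1,1]$, fewer than $n^5$ of them of size at least $n^{-2}$. Round the entries toward zero to multiples of $n^{-2}$. The differences between indices of nonzero entries have fewer than $n^{18}$ prime factors in total, so one of our primes separates these indices. We obtain a sketch $\sm$ with $\dist_\infty(v,\mathcal C(\sm))\le n^{-2}$, which we call \emph{the sketch of $v$}.

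A sketch allows one to recover a coordinate from the other coordinates. For an index $u$ and a vector $v$, put
\[
\rd(\sm,u,v)=(\text{value of the class of }u)-\max_{u'}v(u')_++\max_{u'}v(u')_-\,,
\]
where $u'$ ranges over the other members of the class of $u$. This equals $v(u)$ when $v\in\mathcal C(\sm)$. Moreover, for every vector $e$,
\begin{equation}\label{eq:mono}
-2\max_{u'\ne u}e(u')_+\le\rd(\sm,u,v+e)-\rd(\sm,u,v)\le2\max_{u'\ne u}e(u')_-\,.
\end{equation}
Comparing $v$ with a nearest point of $\mathcal C(\sm)$ gives
\begin{equation}\label{eq:read}
|\rd(\sm,u,v)-v(u)|\le3\dist_\infty(v,\mathcal C(\sm))\,.
\end{equation}
A sketch takes $O(n^5\log n)$ bits, so $n^2$ sketches take fewer than $n^8$ bits. We may therefore attach to each name $u$ an array of sketches $(\sm_u(r,j))_{r,j\in[n]}$, its \emph{message}, in such a way that every agent owns a name with any given message.

\paragraph{A window.}
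Until Section~\ref{sec:epoch} we fix a window, a \emph{base} action $b$, a \emph{probed} action $a$, and a set $S$ of agents who use $(b,a,p)$ in this window. The agents do not know $S$. Let $c_r,f_r,h_r\in[0,1]^L$ list the values, during phase $r$, of
\[
\ell_t(b),\qquad(\ell_t(b)-\ell_t(a))_+,\qquad(\ell_t(a)-\ell_t(b))_+\,.
\]
In each phase an agent $i\in S$ either \emph{rests} or \emph{probes}, by a rule given in Section~\ref{sec:tests}. If it rests, it plays $b$ throughout. If it probes, it selects a name $u_{i,r}\in U_i$, plays $a$ where $\chi_{u_{i,r}}=1$, and plays $b$ elsewhere. It observes $c_r+d_{i,r}$, where $d_{i,r}=(h_r-f_r)\chi_{u_{i,r}}$ in a probing phase and $d_{i,r}=0$ otherwise. Put
\[
\sigma_r(u)=\ip{c_r}{\xi_u},\qquad\sigma_r^i(u)=\ip{c_r+d_{i,r}}{\xi_u}\,.
\]
Agent $i$ knows $\sigma_r^i$ after phase $r$. It chooses $u_{i,r}$ so that, for all $r'<r$ and all $j$, the entry $(r',j)$ of the message is the sketch of $\sigma^i_{r'}|_{U_j}$. These sketches exist by \eqref{eq:sparse}.

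\subsection{Outline of the remaining steps}
The number $\sigma^i_r(u_{i,r})$ is agent $i$'s comparison of $a$ with $b$, and $\sigma_r(u_{i,r})$ is the bias in it. Section~\ref{sec:listen}, the core of the proof, shows that all but a few agents can estimate their accumulated bias. Section~\ref{sec:tests} derives two tests from this. One is accurate, and the other is cheap even when $a$ is a bad action. Sections~\ref{sec:epoch} and~\ref{sec:weights} feed these tests to exponential weights.

\subsection{Listening to the adversary}\label{sec:listen}
Suppose that $s$ phases have been played, and let $P_i\subseteq[s]$ be the phases in which $i$ probed. Define
\[
z_i=\sum_{r\in P_i}\sigma_r(u_{i,r}),\qquad V_i=\sum_{r\in P_i}\|d_{i,r}\|,\qquad
o_i^{\pm}=2\sum_{r\in P_i}\ \max_{u\in U_i\setminus\{u_{i,r}\}}\ip{d_{i,r}}{\xi_u}_{\mp}\,.
\]
The agent aims at the interval $J_i=[z_i-o_i^-,\,z_i+o_i^+]$. Its width is the price of hashing, and we bound it in Section~\ref{sec:tests}.

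\begin{lemma}\label{lem:listen}
For every $\Gamma\ge1$, each $i\in S$ can compute a number $\hat z_i^\Gamma$ such that
\[
\sum_{i\in S:\,V_i\le\Gamma}\dist(\hat z_i^\Gamma,J_i)^2\lesssim\Gamma^2 .
\]
\end{lemma}

The weights in the proof are modeled on the exponential mechanism of \citet{MT07}.

\begin{proof}
Let $I=\{i\in S:V_i\le\Gamma\}$, $E=2\Lambda\Gamma$ and $W=4\Lambda E$. Put $e^i=\sum_{r\le s}\psi(d_{i,r})\in\mathbb R^n$. By \eqref{eq:sparse}, $\|e^i\|_2\le E$ for $i\in I$.

\paragraph{Step 1: weights.}
A \emph{candidate} is a pair $x=(r,u)\in[s]\times U$. Its owner is the owner of $u$. Its discrepancy $\delta(x)\in\mathbb R^n$ and its score $\alpha(x)$ are defined by
\begin{gather*}
\delta(x)_j=\sum_{r'<r}\dist_\infty\big(\sigma_{r'}|_{U_j},\,\mathcal C(\sm_u(r',j))\big),\qquad \rho(x)=\|\delta(x)\|_2/E,\\
\alpha(x)=(|\sigma_r(u)|-n^{-2})_+\exp(-\rho(x)/\Lambda).
\end{gather*}
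A \emph{cell} is the set of candidates with a given phase and a given owner. Within a cell, let $\|\alpha\|_\Lambda$ be the $\ell_\Lambda$ norm of the scores, and put
\[
w(x)=\alpha(x)^\Lambda/\|\alpha\|_\Lambda^{\Lambda-1}
\]
(or $0$ if all scores vanish). Then $w(x)\le\alpha(x)$, and the total weight of the cell is $\|\alpha\|_\Lambda$. By \eqref{eq:sparse} and $(2n^5)^{1/\Lambda}\le2$, this total lies between $\max\alpha$ and $2\max\alpha$.

For a set $\cX$ of candidates, let $w(\cX)_j$ be the total weight of its members owned by $j$, and let $N(\cX)=\|w(\cX)\|_2$. The set function $N$ is monotone and subadditive. Agent $i$ can compute the quantities $\delta^i,\rho^i,\alpha^i,w^i,N^i$ obtained by using $\sigma^i$ in place of $\sigma$.

\paragraph{Step 2: the agents nearly agree on the weights.}
We claim that for $i\in I$ and every $\cX$,
\begin{equation}\label{eq:stable}
N^i(\cX)\le8N(\cX)+W,\qquad N(\cX)\le8N^i(\cX)+W .
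\end{equation}
We have $|\delta^i(x)-\delta(x)|\le e^i$ coordinatewise, so $|\rho^i-\rho|\le1$. Replacing $\rho$ by $\rho^i$ in the scores therefore multiplies each weight by at most $\exp(2)<8$. Next replace $\sigma_r(u)$ by $\sigma^i_r(u)$. In the cell $(r,j)$ this changes at most $2n^5$ scores, each by at most $\psi(d_{i,r})_j$. So the change has $\ell_\Lambda$ norm at most $2\psi(d_{i,r})_j$.

On a cell, the map $\alpha\mapsto w$ (a version of the Mazur map) is $2\Lambda$-Lipschitz from $\ell_\Lambda$ to $\ell_1$. Indeed, with $\beta=\alpha/\|\alpha\|_\Lambda$, its derivative in a direction $v$ is
\[
\Lambda\beta(x)^{\Lambda-1}v(x)-(\Lambda-1)\beta(x)^\Lambda\sum_{x'}\beta(x')^{\Lambda-1}v(x'),
\]
and H\"older's inequality bounds the $\ell_1$ norm of each term by $\Lambda\|v\|_\Lambda$. Summing over phases gives $w^i(\cX)\le8w(\cX)+4\Lambda e^i$ coordinatewise. This proves the first inequality in \eqref{eq:stable}. The second follows by exchanging $\sigma$ and $\sigma^i$.

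\paragraph{Step 3: the estimate.}
The candidate $x=(r,u)$ \emph{suggests} to agent $i$ the value
\[
z_i(x)=\sum_{r'\in P_i,\ r'<r}\rd\big(\sm_u(r',i),\,u_{i,r'},\,\sigma^i_{r'}|_{U_i}\big).
\]
Let $\cX_r$ be the set of candidates with phase at least $r$, and let $r_i$ be the largest $r$ with $N^i(\cX_r)\ge4W$. If there is none, set $\hat z_i^\Gamma=0$. Otherwise let $\hat z_i^\Gamma$ be the least $z$ such that $N^i(\{x\in\cX_{r_i}:z_i(x)\le z\})\ge2W$. By subadditivity we also have $N^i(\{x\in\cX_{r_i}:z_i(x)\ge\hat z^\Gamma_i\})\ge2W$. So the estimate is a median of the most recent suggestions.

\paragraph{Step 4: little bias is left unreported.}
Let $r_*$ be the largest $r$ with $N(\cX_r)\ge33W$, and let $r_*=1$ if there is none. Write $\cX_*=\cX_{r_*}$. For $i\in I$, \eqref{eq:stable} shows that $r_i\ge r_*$ if $r_i$ exists, and that $r_*=1$ if it does not. The candidates of a single phase $r$ have $N$ at most $2\|\psi(c_r)\|_2\le4\Lambda\le W$. Hence $N(\cX_*)\le34W$.

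If $i\in I$ and $r\in P_i$, then the candidate $(r,u_{i,r})$ has $\delta_j\le e^i_j+1/n$ for all $j$, by the choice of its message. So it has $\rho\le2$, and its cell has weight at least $\frac12(|\sigma_r(u_{i,r})|-n^{-2})$. It follows that
\[
\tau_i:=\sum_{r\in P_i,\ r\ge r_*}|\sigma_r(u_{i,r})|\le2w(\cX_*)_i+\frac1n,\qquad\text{and so}\qquad\sum_{i\in I}\tau_i^2=O(W^2).
\]
By \eqref{eq:mono} and \eqref{eq:read}, every $x\in\cX_*$ satisfies
\begin{equation}\label{eq:suggest}
\dist(z_i(x),J_i)\le3\delta(x)_i+\tau_i .
\end{equation}

\paragraph{Step 5: averaging.}
For $x\in\cX_*$ with owner $j$ put $\nu(x)=w(x)\,w(\cX_*)_j$. This measure is the same for all listeners. It has total mass $N(\cX_*)^2=O(W^2)$, and $\nu(\cY)\ge N(\cY)^2$ for $\cY\subseteq\cX_*$.

Let $i\in I$. If $r_i$ does not exist, then $\dist(\hat z_i^\Gamma,J_i)\le|z_i|\le\tau_i$. Otherwise, since $J_i$ is an interval, one of the two sets in Step~3 contains only suggestions at least as far from $J_i$ as $\hat z_i^\Gamma$ is. Call this set $\cY_i$. It lies in $\cX_*$, and $N(\cY_i)\ge W/8$ by \eqref{eq:stable}. In both cases \eqref{eq:suggest} gives
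\[
\dist(\hat z_i^\Gamma,J_i)^2\le\tau_i^2+\frac{64}{W^2}\sum_{x\in\cX_*}\nu(x)\big(3\delta(x)_i+\tau_i\big)^2 .
\]
Summing over $i\in I$ gives the bound $O(W^2)+O(E^2/W^2)\sum_x\nu(x)\rho(x)^2$. The candidates with $\rho\le\Lambda^2$ contribute $O(\Lambda^4W^2)$ to the last sum. At most $n^6$ others have positive weight, and each of them contributes at most $34W\rho^2\exp(-\rho/\Lambda)\le34W\Lambda^4\exp(-\Lambda)$. The total is $O(W^2+\Lambda^4E^2)\lesssim\Gamma^2$.
\end{proof}

An agent does not know $V_i$, so we combine the scales in the manner of \citet{Lep90}.

\begin{lemma}\label{lem:scales}
Each $i\in S$ can compute $\hat z_i$ such that $\dist(\hat z_i,J_i)\le\kappa(V_i+1)$ for all but $\tO(\kappa^{-2})$ agents in $S$.
\end{lemma}
\begin{proof}
Let $\Gamma$ run through the powers of two from $2^{\lceil\log_2n\rceil}$ down to $1$. Start from $\hat z_i^\Gamma$ at the largest scale, which is at least $V_i$. At each later scale move toward $\hat z_i^\Gamma$, stopping on arrival or after a distance $\kappa\Gamma/5$. Let $\hat z_i$ be the final value.

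By Lemma~\ref{lem:listen}, all but $\tO(\kappa^{-2})$ agents have $\dist(\hat z_i^\Gamma,J_i)\le\kappa\Gamma/10$ at every scale $\Gamma\ge V_i$. For such an agent, the running value is within $\kappa\Gamma/10$ of $J_i$ after each of these scales. Indeed, by induction it starts the step within $\kappa\Gamma/5$ of $J_i$. If it stops early, say while moving up, then it ends between $\min J_i$ and $\hat z_i^\Gamma$. The last of these scales satisfies $\Gamma\le2V_i+1$, and the remaining moves total at most $\kappa\Gamma/5$.
\end{proof}

We call an agent \emph{accurate at time $s$} if it satisfies this bound. At time $0$ we set $\hat z_i=0$, and all agents are accurate.

\subsection{Two tests}\label{sec:tests}
Let $F=\frac1n\sum_{r\le n}\|f_r\|$ and $H=\frac1n\sum_{r\le n}\|h_r\|$. Then $F+H\le1$, and $F-H$ is the mean of $\ell_t(b)-\ell_t(a)$ over the window. At time $s$ put
\[
F_i=\frac1n\sum_{r\in P_i}\ip{f_r}{\chi_{u_{i,r}}},\qquad
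H_i=\frac1n\sum_{r\in P_i}\ip{h_r}{\chi_{u_{i,r}}},\qquad
Y_i=\frac1n\Big(\hat z_i-\sum_{r\in P_i}\sigma^i_r(u_{i,r})\Big).
\]
Agent $i$ knows $Y_i$. We have $V_i=n(F_i+H_i)$ and
\begin{equation}\label{eq:Y}
Y_i=(1-p)(F_i-H_i)+(\hat z_i-z_i)/n .
\end{equation}
Since $-p\le\xi_u\le1$, we also have $o_i^+\le2n(F_i+pH_i)$ and $o_i^-\le2n(H_i+pF_i)$. As $p,\kappa\le1/8$, an accurate agent therefore satisfies
\begin{equation}\label{eq:crude}
\tfrac12F_i-4H_i-\tfrac1n\le Y_i\le4F_i-\tfrac12H_i+\tfrac1n .
\end{equation}

Let $B=1/(\kappa^2n)$. The \emph{admissible rates} are the powers of two in $[B/200,1/8]$. They are all at least $1/n$. The two tests are as follows.
\begin{itemize}
\item The \emph{free test} has rate $1/8$ and probes in every phase.
\item The \emph{cautious test} at an admissible rate $p$ probes in phase $s+1$ if and only if $Y_i\ge-B$ at time $s$. In particular, an agent resumes probing if it learns that it was misled.
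\end{itemize}
At the end of the window either test outputs $D_i$, the projection of $\frac{Y_i-1/n}{p(1-p)}$ onto $[-1,1]$. Unless another time is specified, quantities below are taken at time $n$.

\begin{lemma}\label{lem:tests}
Suppose that all agents in $S$ run the same test.
\begin{enumerate}
\item[(a)] For the free test, $\sum_{i\in S}|D_i-(F-H)|\lesssim\kappa|S|(F+H)+\kappa^{-2}$.
\item[(b)] There is an admissible rate $p(H)$, depending only on $H$, at which the cautious test satisfies $\sum_{i\in S}|D_i-(F-H)|\lesssim\kappa|S|(F+H)+\kappa nH+\kappa^{-2}$.
\item[(c)] For every cautious test, $\sum_{i\in S}(D_i)_+\lesssim(|S|+\kappa^2n)F+\kappa^{-2}$.
\item[(d)] For every cautious test, $\sum_{i\in S}H_i\lesssim|S|F+\kappa^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:table} in each phase to the names in use. For every $S'\subseteq S$ we get
\begin{equation}\label{eq:FH}
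\sum_{i\in S'}F_i\le2p|S'|F+\tO(F+1/n),\qquad\sum_{i\in S'}H_i\le2p|S'|H+\tO(H+1/n).
\end{equation}
Let $\gamma_i=\frac1n\big(o_i^++o_i^-+\sum_{r\in P_i}|\ip{h_r-f_r}{\xi_{u_{i,r}}}|\big)$. Since $\ip{d_{i,r}}{\xi_u}=\ip{h_r-f_r}{\chi_{u_{i,r}}\xi_u}$, the families (i) and (ii) give
\[
\sum_{i\in S}\gamma_i\lesssim\big(1+\sqrt{p|S|}\big)(F+H+n^{-2})\lesssim\kappa p|S|(F+H)+1/\kappa .
\]
Let $\lambda_i$ be the fraction of phases in which $i$ rests. By \eqref{eq:Y}, an accurate agent has
\[
|D_i-(F-H)|\le\lambda_i+\frac2p\Big(\gamma_i+\kappa(F_i+H_i)+\frac2n\Big).
\]
Every other agent has error at most $2$. With \eqref{eq:FH} and Lemma~\ref{lem:scales}, this yields
\begin{equation}\label{eq:acc}
\sum_{i\in S}|D_i-(F-H)|\lesssim\kappa|S|(F+H)+\frac1{\kappa p}+\kappa^{-2}+\sum_{i\in S}\lambda_i .
\end{equation}
Part (a) is immediate.

For (b), let $p=p(H)$ be the largest admissible rate with $pH\le B/100$. It exists because the smallest admissible rate is below $B/100$. Then $1/p\le8+200H/B$, so $1/(\kappa p)\lesssim1/\kappa+\kappa nH$. Suppose that $k$ agents end with $H_i>B/5$. By \eqref{eq:FH}, $kB/5\le kB/50+\tO(H+1/n)$, so $k\lesssim\kappa^2nH+1$. By \eqref{eq:crude}, each of the other agents has $Y_i\ge-B$ whenever it is accurate, and so it rests only when it is inaccurate. Hence $\sum_i\lambda_i\lesssim\kappa^2nH+\kappa^{-2}$, and (b) follows from \eqref{eq:acc}.

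For (c), an accurate agent has $(D_i)_+\le5F_i/p$ by \eqref{eq:crude}. Now use \eqref{eq:FH} and $1/p\le200\kappa^2n$.

For (d), consider the last time $s<n$ at which $i$ is accurate and decides to probe. Time $0$ is such a time. By \eqref{eq:crude}, $H_i\le8F_i+2B+2/n$ at time $s$. Each later probing phase adds at most $1/n$ to $H_i$, and all but one of them begin at a time when $i$ is inaccurate. There are $\tO(n\kappa^{-2})$ inaccurate pairs of an agent and a time. Thus $\sum_iH_i\le8\sum_iF_i+2nB+\tO(\kappa^{-2})$, and \eqref{eq:FH} finishes the proof.
\end{proof}

\subsection{An epoch}\label{sec:epoch}
At the start of an epoch, agent $i$ holds a distribution $q_i$ on $[K]$, defined in Section~\ref{sec:weights}. An action is \emph{active} for $i$ if $q_i(a)\ge1/Q$, and \emph{frozen} otherwise. This truncation is borrowed from \citet{AAGO06}. Let $\bar q_i$ be $q_i$ conditioned on the active actions. Let $g(a)$ be the mean of $\Delta_t(a)$ over the epoch, and put
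\[
g_i=\sum_b\bar q_i(b)g(b),\qquad G=\sum_ig_i,\qquad g^*=g(a^*).
\]
If $b$ is active for every agent in a set $S$, then
\begin{equation}\label{eq:active}
|S|\,g(b)\le QG .
\end{equation}

A \emph{label} $\theta$ specifies a base action, a probed action (possibly the same one), and either the free test or a cautious test at an admissible rate. There are $O(K^2\log n)$ labels. Let $\pi=Q^{-2}$. Independently for each $i$, let $\theta_i$ equal each label with probability $\pi$ and be empty otherwise, and let $\omega_i$ be uniform on $[n^2]$. Apply Lemma~\ref{lem:table} to the families $\{\one\{\theta_i=\theta\}-\pi\}_{i\in S}$, over all $\theta$ and $S$, and to the families $\{\one\{\omega_i\in I_i\}-|I_i|/n^2\}_{i\in[n]}$, over all intervals $I_i\subseteq[n^2]$. This assigns values $\theta_i(l)$ and $\omega_i(l)$ to each window $l\in[L]$. Write $\one_{i,\theta}(l)=\one\{\theta_i(l)=\theta\}$. For all $\theta$, $S$ and $\phi\in[-1,1]^L$,
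\begin{equation}\label{eq:labels}
\sum_{i\in S}|\ip{\phi}{\one_{i,\theta}-\pi}|\lesssim\kappa\pi|S|\,\|\phi\|+\frac1\kappa,\qquad\text{and hence}\qquad
\sum_{i\in S}\ip{\phi}{\one_{i,\theta}}\lesssim\pi|S|\,\|\phi\|+\frac1\kappa .
\end{equation}

Agent $i$ is \emph{eligible} for a cautious test if the base action is active, and for a free test if both actions are active. In window $l$ it runs the test $\theta_i(l)$ if it is eligible for it. Otherwise it plays its \emph{default} action throughout the window. To define the default, split $[n^2]$ into intervals, one for each active action $b$, of length within $1$ of $n^2\bar q_i(b)$. The default is the action whose interval contains $\omega_i(l)$.

Let $D_i(l)$ be the output in window $l$, and zero if no test is run. For active $b$ and $a$ the agent computes
\begin{align*}
\bar D_i(b,a)&=\text{the projection of }\pi^{-1}\ip{D_i}{\one_{i,\theta}}\text{ onto }[-1,1],\quad\theta\text{ the free test for }(b,a),\\
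X_i(b)&=\min\Big(1,\ \pi^{-1}\sum_{\theta\text{ cautious with base }b}\ip{(D_i)_+}{\one_{i,\theta}}\Big).
\end{align*}

\begin{lemma}\label{lem:epoch}
Let $\mathcal E=(G+ng^*)/Q+Q^8$. In (a), (b) and (c), sum over the agents for which the summand is defined.
\begin{enumerate}
\item[(a)] For all $b,a$, we have $\sum_i|\bar D_i(b,a)-(g(b)-g(a))|\lesssim\mathcal E$.
\item[(b)] For all $b$, we have $\sum_i(g(b)-g^*-X_i(b))_+\lesssim\mathcal E$.
\item[(c)] $\sum_iX_i(a^*)\lesssim ng^*+Q^8$.
\item[(d)] The mean of $\sum_i\Delta_t(A_{i,t})$ over the epoch is at most $G+\tO(\mathcal E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a label with actions $(b,a)$, let $S$ be the set of eligible agents, and regard $F$ and $H$ as vectors indexed by the windows. The mean of $F-H$ is $g(b)-g(a)$. Also $\|F\|\le g(b)$ and $\|H\|\le g(a)$. In window $l$ we apply Lemma~\ref{lem:tests} to the $\sum_{i\in S}\one_{i,\theta}(l)$ agents running that test.

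For (a), first replace $D_i$ by $F-H$, using Lemma~\ref{lem:tests}(a) and the second bound in \eqref{eq:labels}. Then replace $\one_{i,\theta}$ by $\pi$, using the first bound. The total error is
\[
\lesssim\kappa|S|(g(b)+g(a))+\frac1{\pi\kappa^2}\le2\kappa QG+Q^8,
\]
where we used \eqref{eq:active}. The projection can only reduce it.

For (b), let $\theta_p$ be the cautious test for $(b,a^*)$ at rate $p$. Then $X_i(b)\ge\min(1,X_i')$, where
\[
X_i'=\pi^{-1}\sum_p\ip{D_i\one\{p(H)=p\}}{\one_{i,\theta_p}}.
\]
The same two replacements, now with Lemma~\ref{lem:tests}(b), give
\[
\sum_{i\in S}|X_i'-(g(b)-g^*)|\lesssim\kappa|S|(g(b)+g^*)+\frac\kappa\pi ng^*+Q^8\lesssim\mathcal E .
\]
Since $g(b)-g^*\le1$, this proves (b).

For (c), the base is $a^*$, so $\|F\|\le g^*$. Lemma~\ref{lem:tests}(c) and \eqref{eq:labels} bound the contribution of each label by $\tO(ng^*+\kappa^2ng^*/\pi+Q^8)$.

For (d), since gaps are nonnegative, we may charge the default action in every window and the tests in addition. Let $v=\sum_i\bar q_i(b)+1/n$. By Lemma~\ref{lem:table}, the default plays of $b$ cost at most $vg(b)+\tO(1+\sqrt v)(g(b)+n^{-2})$. Summed over $b$, this is at most $G+\tO(\kappa G+1/\kappa)$. During a test, an agent's mean gap is at most that of $b$ plus $H_i$. For a free test $H_i\le H$, and for a cautious test we use Lemma~\ref{lem:tests}(d). By \eqref{eq:labels} and \eqref{eq:active}, each label costs $\tO(\pi QG+\kappa^{-2})\lesssim\mathcal E$.
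\end{proof}

\subsection{Exponential weights}\label{sec:weights}
In each epoch, agent $i$ estimates the advantage $v_i(a)=g_i-g(a)$ by
\[
\hat v_i(a)=\sum_b\bar q_i(b)\bar D_i(b,a)\ \text{ for active }a,\qquad
\hat v_i(a)=\min_{b\text{ active}}\big(\hat v_i(b)+X_i(b)\big)\ \text{ for frozen }a .
\]
It takes $q_i(a)$ proportional to $\exp(\frac1n\sum\hat v_i(a))$, where the sum is over the earlier epochs. This completes the description of the agents. There are $n^2$ epochs and $\hat v_i\in[-1,2]$, so the usual exponential weights bound \citep[Theorem 2.2]{CL06} gives
\begin{equation}\label{eq:hedge}
\sum_{\text{epochs}}\big(\hat v_i(a^*)-q_i\cdot\hat v_i\big)\le n\log K+\tfrac98n .
\end{equation}

Fix an agent and an epoch. Let $\epsilon_i$ be the largest value of $|\hat v_i(a)-v_i(a)|$ over active $a$, and let $\epsilon_i'$ be the largest value of $(g(b)-g^*-X_i(b))_+$ over active $b$. Let $\zeta\le K/Q$ be the mass of the frozen actions under $q_i$, and let $\hat v_0$ be the minimum that defines their common estimate. Then $q_i\cdot\hat v_i=(1-\zeta)\,\bar q_i\cdot\hat v_i+\zeta\hat v_0$. Moreover $\bar q_i\cdot\hat v_i\le\epsilon_i$, because $\bar q_i\cdot v_i=0$.

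\paragraph{Case 1: $a^*$ is active.} Here $\hat v_0\le\hat v_i(a^*)+X_i(a^*)\le g_i+\epsilon_i+X_i(a^*)$. Therefore
\[
\hat v_i(a^*)-q_i\cdot\hat v_i\ge v_i(a^*)-3\epsilon_i-\zeta\big(g_i+X_i(a^*)\big).
\]

\paragraph{Case 2: $a^*$ is frozen.} Here $\hat v_i(a^*)=\hat v_0\ge v_i(a^*)-\epsilon_i-\epsilon_i'$. Therefore
\[
\hat v_i(a^*)-q_i\cdot\hat v_i\ge(1-\zeta)(\hat v_0-\epsilon_i)\ge v_i(a^*)-2\epsilon_i-\epsilon_i'-\zeta g_i .
\]

\medskip
We have $\sum_iv_i(a^*)=G-ng^*$. By Lemma~\ref{lem:epoch}(a)--(c), the error terms in the two cases sum over $i$ to $\tO(\mathcal E)$. Let $G_{\rm tot}$ and $g^*_{\rm tot}$ be the sums of $G$ and $g^*$ over the epochs. From \eqref{eq:hedge} we obtain
\[
G_{\rm tot}-ng^*_{\rm tot}\lesssim\frac{G_{\rm tot}+ng^*_{\rm tot}}Q+Q^8n^2 .
\]
If $C_0$ is large, the hidden factor is at most $Q/2$, and so $G_{\rm tot}\le3ng^*_{\rm tot}+\tO(Q^8n^2)$. Substitute this on the right and add the error from Lemma~\ref{lem:epoch}(d). The team's regret against $a^*$, divided by the length of an epoch, is then $\tO(ng^*_{\rm tot}/Q+Q^8n^2)$. For large $C_0$ this last hidden factor is at most $\sqrt Q$, which proves Theorem~\ref{thm:team}. \qed

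\subsection{Slow and fast agents}\label{sec:stack}
We now deduce Theorem~\ref{thm:main}. \citet{BLPS20} place their players on nested time scales so that they can avoid one another. We use the same arrangement to let the fast agents pay for the slow ones.

Let $k=\lceil(K\log2M)^{C_0}M^{1/d}\rceil\ge2$ and $Q=k^2$. Say that a team has \emph{period} $T'$ and \emph{cost} $\beta$ if, over $T'$ rounds, its total regret against each action is at most $\beta T'$ for every loss sequence. A single agent has period $1$ and cost $1$.

Let $2\le M'\le M$, and suppose that a \emph{fast} team of $n'=\lceil M'/k\rceil$ agents has period $T'$ and cost $\beta$. Let $n=M'-n'$, and consider $n^{63}$ blocks of $T'$ rounds. Let $\bar\ell_s$ be the mean loss vector in block $s$, and put $\bar\Delta_s(a)=\bar\ell_s(a)-\min_b\bar\ell_s(b)$. The fast team restarts in every block, so it competes with the best action of that block. Its regret against $a^*$ is thus at most
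\[
T'\sum_s\big(\beta-n'\bar\Delta_s(a^*)\big).
\]
The other $n$ agents treat each block as one round with losses $\bar\ell_s$, and follow Theorem~\ref{thm:team}. Their regret against $a^*$ is at most
\[
T'\sum_s\Big(Q^9+\frac nk\bar\Delta_s(a^*)\Big).
\]
Since $n/k\le n'$, the combined team of $M'$ agents has cost $\beta+Q^9$ and period at most $M^{63}T'$.

The map $M'\mapsto\lceil M'/k\rceil$ takes $M$ to $1$ in at most $\min(d,\lceil\log_2M\rceil)$ steps. So there is a team of $M$ agents with period at most $M^{63d}$ and cost at most
\[
1+\lceil\log_2M\rceil k^{18}\le(K\log M)^CM^{18/d}.
\]
Restart it after every period, and divide the total regret by $M$. An incomplete last period adds at most $M^{63d}$. This is the first claim of Theorem~\ref{thm:main}. The second follows from the choice $d=\lceil\log_2M\rceil$ and Proposition~\ref{prop:lower}. \qed

\section{Proof of Theorem~\ref{thm:plus}}\label{sec:plus}

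\subsection{Lower bound}
Suppose that some $M$-seed strategy has $\E(\Reg_T)_+<T/(16\sqrt M)$ on every loss sequence. First let action $1$ always have loss $1/2$, and let all other actions have loss $1$. On average, an agent then plays action $2$ at most $T/(8\sqrt M)$ times. Take the $\lceil\sqrt M\rceil\le2\sqrt M$ agents who play it least. There are at most $T/4$ rounds in which one of them plays it.

Now change the loss of action $2$ to $0$ in all the other rounds. These agents observe no change, so each of them still has total loss at least $T/2$. Action $2$ has total loss at most $T/4$. Hence $\E(\Reg_T)_+\ge T/(4\sqrt M)$, a contradiction.

\subsection{Upper bound}
Let $T'=\min(T,\lfloor M/(K\log(M+1))\rfloor)$. The claim is trivial if $T'=0$. By \citet[Theorem 1]{Neu15}, Exp3-IX can be tuned, independently of $\delta$, to have regret at most
\[
2\sqrt{2KT'\log K}+\big(\sqrt{2KT'/\log K}+1\big)\log(2/\delta)
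\]
over $T'$ rounds with probability at least $1-\delta$. So $\E\exp((\Reg_{T'})_+/\beta)\le2$ for some $\beta=O(\sqrt{KT'\log K})$. Draw its random string $M$ times independently. On a fixed loss sequence, the mean of the $M$ values of $(\Reg_{T'})_+$ exceeds $3\beta$ with probability at most $2^M\exp(-3M)$. There are $(T'+1)^{KT'}\le\exp(M)$ sequences whose losses are multiples of $1/T'$, so one draw works for all of them.

Split the game into $T'$ blocks of length $\lceil T/T'\rceil$, padding with zero losses. Play one action per block, and round the observed mean loss down to a multiple of $1/T'$. Then $\E(\Reg_T)_+\le(3\beta+1)\lceil T/T'\rceil$, which is the stated bound. \qed

\section{Extension to many players with collision information}\label{sec:many}
In the model of \citet{BLPS20}, $m<K$ players each choose an action and see only their own loss. Players who choose the same action suffer loss $1$ and are told of the collision. Regret is measured against the best $m$ distinct actions. Let $R_m(K,T,M)$ be the minimax expected regret when the first player privately draws one of $M$ equally likely seeds and the team has no other randomness.

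\begin{theorem}
For all $T$ sufficiently large in terms of $K$ and $M$,
\[
\frac T{2M}\le R_m(K,T,M)\le(K^m\log M)^{O(1)}\,\frac TM\,.
\]
The lower bound holds even if all players see the seed and communicate freely.
\end{theorem}
\begin{proof}
For the lower bound, repeat the proof of Proposition~\ref{prop:lower}. Let $N_t(a)$ count the pairs of a seed and a player that choose $a$. Let $w$ equal $M$ on $m-1$ actions, $\frac12$ and $M-\frac12$ on two more, and $0$ elsewhere. Then $w/M$ is a mixture of $m$-sets and $(N_t-w)\cdot\ell_t\ge\frac12$. Collisions only increase the loss.

For the upper bound, note that one bit can be sent in one round. Each player $j$ takes action $j$, except that the sender joins the receiver to send a $1$. The first player runs the strategy of Theorem~\ref{thm:main} with the $\binom Km$ sets as actions, making one move per block. At the start of a block she tells the others their actions. All players hold these actions during the middle of the block. At the end each reports its mean loss, rounded down to a multiple of $1/M$. The average of the $m$ rounded means is a loss function on $m$-sets that is fixed in advance, so Theorem~\ref{thm:main} applies to it. Communication takes a fixed number $O(m\log(KM))$ of rounds per block. If the middle of the block is $M$ times longer than this, then communication and rounding add $O(mT/M)$ to the regret.
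\end{proof}

\begin{thebibliography}{99}

\bibitem[Allenberg et~al.(2006)]{AAGO06}
C.~Allenberg, P.~Auer, L.~Gy\"orfi, and G.~Ottucs\'ak.
Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. In \emph{ALT}, 2006.

\bibitem[Alth\"ofer(1994)]{Alt94}
I.~Alth\"ofer.
On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199, 1994.

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Auer et~al.(2002)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Boursier and Perchet(2019)]{BP19}
E.~Boursier and V.~Perchet.
SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. In \emph{NeurIPS}, 2019.

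\bibitem[Bubeck et~al.(2020)]{BLPS20}
S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke.
Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. In \emph{COLT}, 2020. arXiv:1904.12233.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cosson and Massouli\'e(2024)]{CM24}
R.~Cosson and L.~Massouli\'e.
Barely random algorithms and collective metrical task systems. arXiv:2403.11267, 2024.

\bibitem[Fredman et~al.(1984)]{FKS84}
M.~Fredman, J.~Koml\'os, and E.~Szemer\'edi.
Storing a sparse table with $O(1)$ worst case access time. \emph{Journal of the ACM}, 31(3), 1984.

\bibitem[Gan(2026)]{Gan26}
C.~Gan.
Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

\bibitem[Haramaty and Sudan(2014)]{HS14}
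E.~Haramaty and M.~Sudan.
Deterministic compression with uncertain priors. In \emph{ITCS}, 2014.

\bibitem[Hub\'a\v{c}ek et~al.(2015)]{HNU15}
P.~Hub\'a\v{c}ek, M.~Naor, and J.~Ullman.
When can limited randomness be used in repeated games? arXiv:1507.01191, 2015.

\bibitem[Kalyanaraman and Umans(2007)]{KU07}
S.~Kalyanaraman and C.~Umans.
Algorithms for playing games with limited randomness. In \emph{ESA}, 2007.

\bibitem[Lepski(1990)]{Lep90}
O.~Lepski.
On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35(3), 1990.

\bibitem[Lipton and Young(1994)]{LY94}
R.~Lipton and N.~Young.
Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994.

\bibitem[McSherry and Talwar(2007)]{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Neu(2015)]{Neu15}
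G.~Neu.
Explore no more: improved high-probability regret bounds for non-stochastic bandits. In \emph{NIPS}, 2015.

\bibitem[Newman(1991)]{New91}
I.~Newman.
Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2), 1991.

\bibitem[Reingold et~al.(1994)]{RWS94}
N.~Reingold, J.~Westbrook, and D.~Sleator.
Randomized competitive algorithms for the list update problem. \emph{Algorithmica}, 11, 1994.

\end{thebibliography}
\end{document}
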